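\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ror}{\mathcal{R}_{\mathrm{or}}}

\title{Search and Verification:\\ Optimal Rates and Tradeoffs in Structured Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
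\maketitle

\begin{abstract}
Prior knowledge about the location of signals can make multiple testing much easier, but one usually insists that the false discovery rate (FDR) stay controlled when that knowledge is wrong. We study the cost of this requirement for an arbitrary family of supports of a common size, in a sequence model with independent symmetric log-concave noise and a common mean shift. We treat the guarantee of Benjamini and Hochberg, which assumes a known null law, and that of Barber and Cand\`es, which assumes only symmetric nulls. For each, we give finite-sample lower and upper bounds on the best false non-discovery rate (FNR) in terms of two quantities: the \emph{search} risk of an oracle that trusts the structure, and an explicit \emph{verification} risk that does not depend on the structure. For generalized Gaussian tails, $n^{1-\beta}$ signals and FDR level $n^{-\kappa}$ with $0<\kappa<1-\beta$, the bounds have matching exponents. Up to arbitrarily small perturbations of the signal-strength and level exponents, the optimal FNR exponent is the smaller of the search and verification exponents. The two guarantees are known to give the same rate for FDR${}+{}$FNR without structure. For weak Gaussian signals in large enough groups, we show that their rates differ polynomially.
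\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent variables with noise tails of order $\exp(-|x|^\gamma/\gamma)$, and that $n^{1-\beta}$ of them are shifted by $(\gamma r\log n)^{1/\gamma}$. Rabinovich, Ramdas, Jordan and Wainwright~\cite{RRJW} found the tradeoff between the false discovery rate (FDR) and the false non-discovery rate (FNR) for threshold rules in this model. They also showed that the Benjamini--Hochberg (BH) and Barber--Cand\`es (BC) procedures both attain the best rate for $\FDR+\FNR$. They left open what happens when the signals are known to have structure, such as groups or clusters.

Structure raises a difficulty that is absent from their setting. BH and BC control the FDR whatever the non-null observations may be, so without structure this protection costs nothing in rate. A rule tailored to a structure has no such protection. If it rejects a whole group because the group average is large, then it also rejects any nulls that the group contains. Many procedures have been designed to exploit structure while remaining valid when it is false, but there has been no general account of the best that they can do.

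This paper gives one, for every family of supports of a common size. Informally, our result is that
\begin{equation}\label{eq:informal}
\text{best FNR of a valid procedure}\;\approx\;\text{search risk}\;+\;\text{verification risk}.
\end{equation}
The search risk is the error of an oracle that may assume the structure and must limit its false discoveries with high probability. The verification risk is the price of confirming a support that has been guessed exactly. It is explicit, and it depends on the guarantee required but not on the structure.

Theorems~\ref{thm:lower} and~\ref{thm:upper} give finite-sample forms of both directions of~\eqref{eq:informal} for symmetric log-concave noise, with specified changes in the level and the shift. Theorem~\ref{thm:rates} turns them into an identity between exponents at levels $n^{-\kappa}$ with $0<\kappa<1-\beta$, allowing arbitrarily small perturbations of $r$ and $\kappa$.

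As an illustration, take Gaussian noise and $r<1-\beta$. Let $n^{-\kappa_{\mathrm{or}}}$ be the minimax rate of $\FDR+\FNR$ over the structure when no validity is required. Then, whatever the structure, the optimal exponent is
\[
\min\big\{\kappa_{\mathrm{or}},\,2\sqrt{r(1-\beta)}-r\big\}\ \text{ under the BH guarantee},\qquad
\min\{\kappa_{\mathrm{or}},\,r\}\ \text{ under the BC guarantee}.
\]
For $\beta=0.36$, $r=0.16$ and signals in groups of twenty, the three rates are about $n^{-0.63}$, $n^{-0.48}$ and $n^{-0.16}$. Here $r<\beta$, so the BH and BC procedures themselves are inconsistent.

The proofs rest on two reductions. The first makes any rule valid by replacing a few observations with decoys, at a rate so low that it costs only a vanishing amount of signal strength. The second converts any valid procedure, which controls false discoveries only on average, into an oracle that controls them with high probability.

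\subsection{Related work}

For unstructured signals, Arias-Castro and Chen~\cite{AC} found the consistency boundary $r=\beta$, and~\cite{RRJW} found the rates. Rabinovich, Jordan and Wainwright~\cite{RJW} extended the lower bounds to top-$K$ rules in other noise models. Abraham, Castillo and Roquain~\cite{ACR} obtained the sharp boundary and the fast rates over all procedures. In the two-group model, Heller and Rosset~\cite{HR} derived optimal rules, and Nie and Wu~\cite{NW} showed that control in expectation and control with high probability lead to different tradeoffs. Sun and Cai~\cite{SC} gave an oracle rule for hidden Markov signals. In these last three papers, the error constraint is imposed under the assumed model.

Finite-sample validity for structured problems has been obtained by masking~\cite{LF,LRF} and by conformal methods~\cite{ZS}. Our decoy step descends from the counting argument of Barber and Cand\`es~\cite{BC} and from the asymmetric masks of Duan, Ramdas and Wasserman~\cite{DRW} and Chao and Fithian~\cite{CF}. Optimality has been established within given classes of masking or knockoff procedures~\cite{CF,SF}. Closest to our question, Chakraborty, Lee and Katsevich~\cite{CLK} compare particular masking methods with an unmasked benchmark in a multivariate normal means problem. Roquain and Verzelen~\cite{RV} study the cost of an unknown null without structure. To our knowledge, no earlier work gives matching bounds over all valid procedures for arbitrary structures.

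Several of our tools are classical. The verification bound uses the largest null component that can be hidden in a distribution, an idea found in~\cite{GW} and, for symmetric components, in~\cite{AJ}. We also use Blackwell's comparison of experiments~\cite{Bla}, the expander-walk argument of~\cite{AKS}, and a list-decoding argument in the spirit of the blowing-up lemma~\cite{AGK}.

Section~\ref{sec:form} sets up the problem and describes the decoy procedure. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} discusses their limits. Technical lemmas are proved in the appendices.

\section{Problem formulation}\label{sec:form}

\subsection{Multiple testing with structured signals}

Throughout, $\phi$ is a positive, symmetric, log-concave density on $\R$. Let $\xi\sim\phi$, and write
\[
\Psi(x)=\P(\xi>x),\qquad \phi_\mu=\phi(\cdot-\mu),\qquad c_\phi=1/\phi(0).
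\]
For $S\subseteq[n]$ and $\mu\ge0$, let $\P_{S,\mu}$ be the law under which $X_1,\dots,X_n$ are independent, with density $\phi_\mu$ for $i\in S$ and $\phi$ otherwise. A \emph{structure} is any nonempty family $\cS$ of subsets of $[n]$, all of the same size $s\ge1$.

A rule $\I$ is a measurable, possibly randomized, map from $X\in\R^n$ to a subset of $[n]$. For a set $N$ of nulls and a set $S$ of signals, put
\[
\FDP(\I)=\frac{|\I\cap N|}{|\I|\vee1},\qquad \FNP(\I)=\frac{|S\setminus\I|}{s}.
\]
Their expectations are the FDR and the FNR. Under $\P_{S,\mu}$ we take $N=S^c$ and write $\FDR_{S,\mu}$ and $\FNR_{S,\mu}$.

\subsection{The Benjamini--Hochberg and Barber--Cand\`es guarantees}

A \emph{configuration} consists of a null set $N\subseteq[n]$ and a law for $X$ under which the null coordinates are independent of each other and of the vector of non-null coordinates. The law of that vector is arbitrary. We call a rule
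\begin{itemize}
\item \emph{$\BH$-valid at level $q$} if its FDR is at most $q$ in every configuration whose nulls have density $\phi$;
\item \emph{$\BC$-valid at level $q$} if its FDR is at most $q$ in every configuration whose nulls are symmetric about zero.
\end{itemize}
These are the standard guarantees of the two procedures~\cite{BH,BC,AC}, and the second implies the first. For $G\in\{\BH,\BC\}$, the optimal tradeoff is
\begin{equation}
\F_G(q,\mu)=\inf\Big\{\max_{S\in\cS}\FNR_{S,\mu}(\I):\ \I\text{ is $G$-valid at level }q\Big\}.
\end{equation}
A competing rule may use $\cS$, $\mu$ and $\phi$ to gain power, but its validity must hold in all the configurations above.

\subsection{Search and verification risks}

The \emph{search risk} is
\begin{equation}
\cO(q,\mu)=\inf_{\A}\max_{S\in\cS}\Big\{\P_{S,\mu}\big(|\A\setminus S|>qs\big)+\FNR_{S,\mu}(\A)\Big\},
\end{equation}
where the infimum is over all rules. This is a pure estimation problem, and $\cO=0$ when $\cS$ has a single member.

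To define the verification risk, let
\begin{equation}\label{eq:omega}
\pi_*=\min_{a\ge0}\frac{\Psi(a+\mu)+1/s}{2\Psi(a)},\qquad
\omega_{\BH}(x)=\pi_*\phi(x),\qquad \omega_{\BC}(x)=\phi(|x|+\mu).
\end{equation}
The function $\omega_G$ describes the nulls that could be hidden among $s$ draws from $\phi_\mu$. Indeed, $2\pi_*$ is the mean of Storey's null-proportion estimator~\cite{STS} on such a sample at the best cutoff $-a\le 0$, and $\omega_{\BC}$ is the largest symmetric function below $\phi_\mu$. Set
\[
t_G(q)=\inf\Big\{t:\int_t^\infty\omega_G\le q\Big\}\in[-\infty,\infty).
\]
The \emph{verification risk} is
\begin{equation}\label{eq:V}
\V_G(q,\mu)=\Psi\big(\mu-t_G(q)\big)\cdot\one\big\{\Psi(\mu-t_G(q))>q\big\}.
\end{equation}
It is the fraction of signals below $t_G(q)$, unless that fraction is small enough for them to be rejected without being checked.

\subsection{The decoy procedure}\label{sec:proc}

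The procedure takes a guarantee $G$, a level $q\in[1/s,1]$, an integer $\ell\ge2$, a shift $\mu\ge c_\phi/\ell$ and an arbitrary rule $\A$. We also allow $\A$ to be a \emph{list rule}, which returns at most $e^\ell$ candidate sets. Put
\[
m=qs,\qquad \epsilon=\frac1{4\ell m},\qquad v=32\ell^2m .
\]
If $G=\BH$, let $a$ attain the minimum in~\eqref{eq:omega} and let $b=\max\{t_{\BH}(q),-a\}$. If $G=\BC$, let $a=b=\max\{t_{\BC}(q),0\}$. In both cases put $\rho=\epsilon\Psi(b)/\Psi(a)$; we check in~\eqref{eq:par} that $\rho\le1/(2\ell)$.

For $j=1,\dots,\ell$, run the following steps on $X$ with fresh randomness.
\begin{enumerate}
\item Each index with $X_i<-a$ independently becomes a \emph{decoy} with probability $\rho$. For a decoy, let $Y_i$ be a fresh draw from $\phi$ conditioned on $(b,\infty)$ if $G=\BH$, and let $Y_i=-X_i$ if $G=\BC$. For all other indices, let $Y_i=X_i$.
\item Pass the coordinates of $Y$ independently through a fixed Markov kernel $\mathsf K$ on $\R$, and apply $\A$ to the result.
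\item Discard every candidate that contains $\ell$ or more decoys.
\item If a remaining candidate has more than $v$ indices with $Y_i\le b$, delete those indices from it. Let $\I_j$ be the largest resulting set, or $\emptyset$ if there is none.
\end{enumerate}
The output $\I$ is $\bigcup_j\I_j$ if this union has at least $s/2$ elements, and $\emptyset$ otherwise.

The kernel $\mathsf K$ is chosen in Section~\ref{sec:upperproof}. It restores the exact distribution that $\A$ expects, and it plays no part in validity.

\section{Main results}\label{sec:main}

We first state the two finite-sample bounds, and then derive the optimal rates for generalized Gaussian tails.

\subsection{Lower bound on any valid procedure}

\begin{thm}\label{thm:lower}
For every structure $\cS$, guarantee $G\in\{\BH,\BC\}$, shift $\mu\ge0$ and level $q\in[1/s,1]$, the following hold.
\begin{enumerate}
\item[(a)] Verification is necessary: $\F_G(q,\mu)\ge\frac12\V_G(7q,\mu)$.
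\item[(b)] Search is necessary: for every $K\in[1,1/q]$ and every integer $k\ge1$,
\begin{equation}\label{eq:search}
k\,\F_G(q,\mu)\ \ge\ \cO(Kq,\ \mu+2kc_\phi)-\Big(\frac{145}{K}\Big)^k-kKe^{-Kqs/288}.
\end{equation}
\end{enumerate}
\end{thm}

Markov's inequality alone would give a remainder of order $1/K$ in part (b). That is not enough to compare polynomial rates, because the level is inflated by the same factor $K$. The remainder of order $K^{-k}$ comes from using validity at configurations outside the structure.

The proof for $G=\BC$ needs validity only for identically distributed nulls with an unknown symmetric log-concave density. Restricting the guarantee to that case would therefore not improve the rates below.

\subsection{Upper bound for the decoy procedure}

\begin{thm}\label{thm:upper}
Let $\I$ be the decoy procedure with $q\in[1/s,1]$, $\ell\ge2$ and $\mu'=\mu-c_\phi/\ell\ge0$.
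\begin{enumerate}
\item[(a)] In every configuration covered by the guarantee $G$,
\[
\P\big(\FDP(\I)>128\ell^3q\big)\le e^{-\ell}.
\]
In particular, $\I$ is $G$-valid at level $128\ell^3q+e^{-\ell}$.
\item[(b)] If $\A$ returns a single set, then for every $S$ of size $s$,
\[
\FNR_{S,\mu}(\I)\le2\ell\Big\{\P_{S,\mu'}\big(|\A\setminus S|>qs\big)+\FNR_{S,\mu'}(\A)\Big\}+2\V_G(q,\mu)+8\cdot2^{-\ell}.
\]
\item[(c)] Let $|S|=s$. If $\A$ is a list rule that, with $\P_{S,\mu'}$-probability at least $1-\eta$, returns some set $A$ with $|A\triangle S|\le qs$, then
\[
\FNR_{S,\mu}(\I)\le2\ell\eta+130\ell^2q+2\V_G(q,\mu)+10\cdot2^{-\ell}.
\]
\end{enumerate}
\end{thm}

No monotonicity or stability is required of $\A$, and it is called only $\ell$ times.

\subsection{Optimal rates for generalized Gaussian tails}

Now fix $\gamma\ge1$ and $\beta\in[0,1)$, write $\sigma=1-\beta$, and assume that
\begin{equation}\label{eq:scaling}
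\log\Psi(x)\sim-x^\gamma/\gamma\ \ (x\to\infty),\qquad s=n^{\sigma+o(1)}.
\end{equation}
The density proportional to $\exp(-|x|^\gamma/\gamma)$ is the main example. Put
\[
x_u=(\gamma u\log n)^{1/\gamma},\qquad D_\gamma(y,z)=\big(y^{1/\gamma}-z^{1/\gamma}\big)_+^\gamma .
\]
Here $D_\gamma$ is a one-sided version of the function in~\cite{RRJW}. Define the critical exponents
\begin{equation}
\kappa_{\BH}=\sigma-D_\gamma(\sigma,r),\qquad \kappa_{\BC}=\min\{r,\sigma\}.
\end{equation}
The \emph{verification exponent} is $\bar\nu_G(r,\kappa)=\infty$ for $\kappa\le\kappa_G$. For $\kappa_G<\kappa<\sigma$ it is
\begin{equation}\label{eq:nubar}
\bar\nu_{\BH}(r,\kappa)=D_\gamma(r,\ \kappa-\kappa_{\BH}),\qquad
\bar\nu_{\BC}(r,\kappa)=\big(2r^{1/\gamma}-\kappa^{1/\gamma}\big)_+^\gamma .
\end{equation}

We impose no regularity on the structure, so exponents need not be continuous in $(r,\kappa)$. We therefore use one-sided limits. For $F\in\{\cO,\F_G\}$, let
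\begin{equation}\label{eq:nu}
\nu[F]=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\frac{-\log F(n^{-\kappa+\delta},\,x_{r+\delta})}{\log n}\ \in[0,\infty].
\end{equation}
The optimal combined risks, without and with a guarantee, are
\[
\Ror(\mu)=\inf_\A\max_{S\in\cS}\big\{\FDR_{S,\mu}(\A)+\FNR_{S,\mu}(\A)\big\},\qquad
\Risk_G(\mu)=\inf_{q}\big\{q+\F_G(q,\mu)\big\}.
\]
We measure them down to the scale $1/s$ of a single error, through
\begin{equation}\label{eq:kap}
\kappa_*[\Risk]=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\frac{-\log\big(\Risk(x_{r+\delta})\vee s^{-1}\big)}{\log n}.
\end{equation}

\begin{thm}\label{thm:rates}
Assume~\eqref{eq:scaling}. For every sequence of structures, every $r>0$ and $G\in\{\BH,\BC\}$, the exponents below exist and satisfy:
\begin{enumerate}
\item[(a)] $\nu[\F_G]=\min\{\nu[\cO],\ \bar\nu_G(r,\kappa)\}$ for every $\kappa\in(0,1-\beta)$;
\item[(b)] $\kappa_*[\Risk_G]=\min\{\kappa_*[\Ror],\ \kappa_G\}$.
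\end{enumerate}
\end{thm}

When $r\ge1-\beta$, neither guarantee changes these exponents, for any structure. When $r<1-\beta$ and $\gamma>1$, we have $\kappa_{\BC}<\kappa_{\BH}<1-\beta$, so a sufficiently informative structure separates the two guarantees from each other and from the oracle. For $\gamma=1$ the two verification exponents coincide.

The theorem also explains why no separation appears in~\cite{RRJW}. The unstructured FNR exponent found there is $D_\gamma(r,\beta+\kappa)$, which never exceeds either verification exponent. Groups give a simple family in which every exponent is explicit.

\begin{cor}\label{cor:groups}
Let the noise be standard Gaussian, let $\beta\in(0,1)$ and $0<r<\sigma$, and let $L$ be a fixed integer dividing $n$ and $s=n^{\sigma+o(1)}$. Partition $[n]$ into groups of size $L$, and let $\cS$ consist of all unions of $s/L$ groups. With $\kappa_L=(Lr-\beta)_+^2/(4Lr)$,
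\[
\kappa_*[\Ror]=\kappa_L\wedge\sigma,\qquad
\kappa_*[\Risk_{\BH}]=\kappa_L\wedge\big(2\sqrt{r\sigma}-r\big),\qquad
\kappa_*[\Risk_{\BC}]=\kappa_L\wedge r .
\]
\end{cor}

\paragraph{Unknown structure and signal strength:}
Suppose that we have at most $e^{\ell/2}$ candidate pairs $(\cS,\mu)$, each meeting the conditions of Theorem~\ref{thm:upper} with the same $q$ and $\ell$. Run the decoy procedure for each pair and report the largest output. By a union bound, its FDP is at most $\bar q=128\ell^3q$ except with probability $e^{-\ell/2}$. On that event, its number of true discoveries is at least $1-\bar q$ times the size of any other output. Its FNR therefore exceeds that of the correct candidate by at most $\bar q+e^{-\ell/2}$. At a given level, choosing among $\exp(n^{o(1)})$ models thus leaves the exponent of our bound on the combined risk unchanged.

\section{Proofs}\label{sec:proofs}

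We begin with some common tools. Bounding $\E e^{B}$ and $\E e^{-B}$ shows that a binomial variable $B$ satisfies
\begin{equation}\label{eq:bin}
\P(B\ge2\E B+x)\le e^{-x},\qquad \P(B\le x)\le\exp\{x-(1-e^{-1})\E B\}.
\end{equation}
In particular, $\P(B\le\E B/2)\le e^{-\E B/8}$.

A log-concave density has a nondecreasing hazard rate. Hence the log-odds $\Lambda=\log\{\Psi/(1-\Psi)\}$ satisfies
\begin{equation}\label{eq:odds}
-\Lambda'(x)=\frac{\phi(x)}{\Psi(x)(1-\Psi(x))}\ge\frac{\phi(|x|)}{\Psi(|x|)}\ge\frac2{c_\phi}.
\end{equation}
Log-concavity also makes $\phi_\mu/\phi$ nondecreasing for every $\mu\ge0$.

\begin{lem}\label{lem:degrade}
Suppose that $Q_0$ is stochastically at most $\xi+\mu_0$ and $Q_1$ is stochastically at least $\xi+\mu_1$. If $0\le\mu'\le\mu_1-\mu_0$, then some Markov kernel on $\R$ maps $Q_0$ to $\phi$ and $Q_1$ to $\phi_{\mu'}$.
\end{lem}

The proof is in Appendix~\ref{app:kernels}. One consequence is that $\cO$ and $\Ror$ are nonincreasing in $\mu$.

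\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\I$ be $G$-valid at level $q$, and fix $S\in\cS$.

\subsubsection{Verification is necessary}

Put $\omega=\min\{\omega_G,\phi_\mu\}$ and $\eta=\int(\omega_G-\omega)$. We first show that $\eta\le1/s$. For $G=\BC$ we have $\eta=0$. For $G=\BH$, monotonicity of $\phi_\mu/\phi$ gives
\[
\eta=\sup_{a\in\R}\{\pi_*\Psi(a)-\Psi(a+\mu)\}.
\]
For $a\ge0$ the expression is at most $1/s$ by~\eqref{eq:omega}. For $a<0$ the same holds because $\pi_*\le\Psi(\mu)+1/s\le\Psi(a+\mu)+1/s$.

Now draw labels and observations independently across coordinates. An index in $S$ is labelled null with subdensity $\omega_G/(1+\eta)$ and non-null with subdensity $(\phi_\mu-\omega)/(1+\eta)$; these have total mass one. An index outside $S$ has density $\phi$ and is labelled non-null. Given the labels, this is a configuration covered by $G$, so the expected FDP is at most $q$.

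This joint law dominates $(1+\eta)^{-s}\ge e^{-1}$ times the law in which the two subdensities are $\omega$ and $\phi_\mu-\omega$. Under the latter law, $X\sim\P_{S,\mu}$, and an index $i\in S$ is null with conditional probability $(\omega/\phi_\mu)(X_i)$. Therefore
\begin{equation}\label{eq:hidden}
\E_{S,\mu}\Big[\frac1{|\I|\vee1}\sum_{i\in\I\cap S}\frac{\omega}{\phi_\mu}(X_i)\Big]\le eq .
\end{equation}

Define the one-dimensional test
\[
\psi(x)=\frac1s\sum_{i\in S}\P_{S,\mu}\big(i\in\I,\ |\I|\le2s\mid X_i=x\big).
\]
By~\eqref{eq:hidden} we have $\int\psi\omega\le2eq$, and so $\int\psi\omega_G\le2eq+1/s\le7q$. Since $|\I|>2s$ forces $\FDP>1/2$ under $\P_{S,\mu}$, we also have
\[
\int(1-\psi)\phi_\mu\le\FNR_{S,\mu}(\I)+2q .
\]

We may assume that $\V_G(7q,\mu)>0$. Then $t=t_G(7q)$ is finite, $\int_t^\infty\omega_G=7q$, and $\Psi(\mu-t)>7q$. The ratio $\phi_\mu/\omega_G$ is nondecreasing. For $G=\BC$, this is because it equals $1$ on $x\le0$ and $\phi(x-\mu)/\phi(x+\mu)$ on $x\ge0$. The Neyman--Pearson lemma now gives $\int(1-\psi)\phi_\mu\ge\Psi(\mu-t)$. Hence
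\[
\FNR_{S,\mu}(\I)\ge\Psi(\mu-t)-2q\ge\tfrac12\V_G(7q,\mu),
\]
which proves part (a).

\subsubsection{Search is necessary}

Here we use only that $\I$ is $\BH$-valid. The idea is to run $\I$ along a short random walk started at the data. Validity implies that an excess of false discoveries rarely survives the resampling of a few nulls. We cannot resample the nulls, since we do not know where they are. However, a walk that moves every coordinate by a bounded amount can be compared with resampling in the operator order.

\begin{lem}\label{lem:chain}
Let $\theta=1/36$, and let $\Pi$ be the projection of $L^2(\phi)$ onto constants. There is a $\phi$-reversible Markov kernel $\mathsf P$ that moves every point by at most $2c_\phi$ and satisfies $0\preceq\mathsf P\preceq(1-\theta)\mathrm{Id}+\theta\Pi$.
\end{lem}

This lemma is also proved in Appendix~\ref{app:kernels}.

\paragraph{The oracle:}
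Let $X\sim\P_{S,\mu+2kc_\phi}$. Starting from $Y^0=X$, apply $\mathsf P$ independently to each coordinate to obtain $Y^1,\dots,Y^k$. The null coordinates of $Y^j$ have law $\phi$. The signal coordinates have a common law that is stochastically at least $\xi+\mu$. Lemma~\ref{lem:degrade} gives a kernel $\mathsf K_j$, not depending on $S$, that maps these two laws to $\phi$ and $\phi_\mu$.

Let $\mathcal J_j$ be the rule that passes its input through $\mathsf K_j$ coordinatewise and then applies $\I$. Since $\mathsf K_j$ preserves $\phi$, this rule is $\BH$-valid at level $q$. Using independent randomization for each $j$, set
\[
\A=\bigcap_{j=1}^k\mathcal J_j(Y^j).
\]
Then the FNR of $\A$ is at most $k\,\FNR_{S,\mu}(\I)$.

It remains to bound the false discoveries. Condition from now on upon the trajectories of the signal coordinates. The null coordinates $Z^j=(Y^j_i)_{i\notin S}$ still form a stationary chain, with operator $\mathbf P=\mathsf P^{\otimes S^c}$. Let $h_j(z)$ be the probability that $|\mathcal J_j(Y^j)\setminus S|>Kqs$ given $Z^j=z$. Then
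\begin{equation}\label{eq:prod}
\P\big(|\A\setminus S|>Kqs\big)\le\E\prod_{j=1}^kh_j(Z^j).
\end{equation}

\paragraph{The effect of resampling:}
Let $\mathbf T=((1-\theta)\mathrm{Id}+\theta\Pi)^{\otimes S^c}$. Tensor products preserve the order of positive operators, so $0\preceq\mathbf P\preceq\mathbf T$. To realize $\mathbf T$, draw $Z\sim\phi^{\otimes S^c}$, put each index of $S^c$ in a set $H$ independently with probability $\theta$, and obtain $Z'$ by redrawing the coordinates in $H$ from $\phi$.

Apply $\mathcal J_j$ to $Z'$ together with the fixed signal coordinates. Let $M$ and $M_H$ count its discoveries in $S^c$ and in $H$. Thus $\mathbf Th_j(Z)=\P(M>Kqs\mid Z)$. We split this event in two.

Given $(Z,H)$, the input is a configuration with null set $H$. If $M>Kqs$ and $M_H\ge\theta M/2$, then its FDP is at least
\[
\frac\theta2\cdot\frac M{M+s}\ge\frac{\theta Kq}4,
\]
where we used $Kq\le1$. By validity and Markov's inequality, this has conditional probability at most $144/K$.

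On the other hand, $H$ is independent of $Z'$. Given $Z'$ and the output, $M_H$ is therefore binomial with parameters $M$ and $\theta$. By~\eqref{eq:bin},
\[
\P(M>Kqs,\ M_H<\theta M/2)\le e^{-Kqs/288}.
\]
Put $\lambda=145/K$. Applying Markov's inequality to the conditional probability of this last event given $Z$, we obtain
\begin{equation}\label{eq:fragile}
\P\big(\mathbf Th_j(Z)>\lambda\big)\le Ke^{-Kqs/288}.
\end{equation}

\paragraph{From resampling to the walk:}
Let $g_j=h_j\one\{\mathbf Th_j\le\lambda\}$, viewed also as a multiplication operator. For $f\in L^2$, put $f_0=f\one\{g_j>0\}$. The pair $(Z,Z')$ is exchangeable, so the Cauchy--Schwarz inequality gives
\begin{align*}
\big\langle g_j^{1/2}f,\mathbf Tg_j^{1/2}f\big\rangle
&=\E\big[f_0(Z)g_j^{1/2}(Z')\cdot f_0(Z')g_j^{1/2}(Z)\big]\\
&\le\E\big[f_0(Z)^2\,\mathbf Tg_j(Z)\big]\le\lambda\|f\|^2 .
\end{align*}
Since $0\preceq\mathbf P\preceq\mathbf T$, it follows that
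\[
\|\mathbf P^{1/2}g_j\mathbf P^{1/2}\|=\|g_j^{1/2}\mathbf Pg_j^{1/2}\|\le\lambda .
\]
As $\mathbf P^{1/2}$ fixes constants,
\[
\E\prod_{j=1}^kg_j(Z^j)=\Big\langle1,\prod_{j=1}^k\big(\mathbf P^{1/2}g_j\mathbf P^{1/2}\big)1\Big\rangle\le\lambda^k .
\]
Combining this with~\eqref{eq:prod} and~\eqref{eq:fragile} yields
\[
\P\big(|\A\setminus S|>Kqs\big)\le\lambda^k+kKe^{-Kqs/288}.
\]
This bound does not depend on the signal trajectories, so it holds unconditionally. Adding the FNR bound, maximizing over $S$ and taking the infimum over $\I$ proves~\eqref{eq:search}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upperproof}

We first check two properties of the parameters:
\begin{equation}\label{eq:par}
\rho\{1+s\Psi(a+\mu)\}\le\frac1{2\ell},\qquad\text{and}\qquad
\Psi(\mu-b)\le2q\ \text{ if }b\ne t_G(q).
\end{equation}
Since $b\ge t_G(q)$, we have $\int_b^\infty\omega_G\le q$.

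For $G=\BC$, this says $\Psi(a+\mu)\le q$, so the first expression is at most $\epsilon(1+m)\le1/(2\ell)$. If $b\ne t_G(q)$, then $b=0$ and $\Psi(\mu)\le q$.

For $G=\BH$, the first expression equals $2\epsilon s\pi_*\Psi(b)\le2\epsilon m=1/(2\ell)$. If $b\ne t_G(q)$, then $b=-a\le0$. Hence $\pi_*\le2q$ and $\Psi(\mu+a)\le2\pi_*\Psi(a)\le2q$.

\subsubsection{Validity}

Fix a configuration covered by $G$, one run, and a null index $i$. On $(b,\infty)$, the measure $\P(Y_i\in\cdot,\ i\text{ is a decoy})$ is $\epsilon$ times the measure $\P(Y_i\in\cdot,\ i\text{ is not a decoy})$. For $G=\BH$ this follows from $b\ge-a$ and the definition of $\rho$. For $G=\BC$ it follows from symmetry and $\rho=\epsilon$.

Consequently, given $Y$, the nulls with $Y_i>b$ are decoys independently with probability $\epsilon/(1+\epsilon)$. The same is true given the candidates as well, since these depend only on $Y$ and independent randomness.

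Consider a candidate with more than $v$ nulls above $b$. By~\eqref{eq:bin} and $\epsilon\le1/8$, it survives Step~3 with conditional probability at most $\exp(\ell-\epsilon v/2)=e^{-3\ell}$. There are at most $\ell e^\ell$ candidates over all runs. Hence the event $\mathcal E$ that no such candidate survives has probability at least $1-e^{-\ell}$.

On $\mathcal E$, Step~4 ensures that each $\I_j$ has at most $2v$ nulls. The output is empty or has at least $s/2$ elements, so $\FDP(\I)\le4\ell v/s=128\ell^3q$. This proves part (a).

\subsubsection{Power}

Work under $\P_{S,\mu}$, and call a run \emph{clean} if no signal becomes a decoy.

\paragraph{Some run is clean:}
Let $B=|\{i\in S:X_i<-a\}|$, which has mean $s\Psi(a+\mu)$. With probability at least $1-e^{-\ell}$, we have $B\le2\E B+\ell\le\ell(1+\E B)$, and then $\rho B\le1/2$ by~\eqref{eq:par}. Given $X$, the runs are clean independently with probability at least $1-\rho B$. Thus
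\begin{equation}\label{eq:clean}
\P(\text{no run is clean})\le e^{-\ell}+2^{-\ell}.
\end{equation}

\paragraph{Choice of the kernel:}
Given that a run is clean, the coordinates of $Y$ are independent. A signal has density proportional to $\phi_\mu(x)(1-\rho\one\{x<-a\})$, so it is stochastically at least $\xi+\mu$.

A null has density between $(1-\rho)\phi$ and $(1+\epsilon)\phi$. The log-odds of its survival function is therefore at most $\Lambda+\epsilon+2\rho\le\Lambda+2/\ell$. By~\eqref{eq:odds}, it is stochastically at most $\xi+c_\phi/\ell$.

Let $\mathsf K$ be the kernel of Lemma~\ref{lem:degrade} for these two laws and the shift $\mu'$. It does not depend on $S$. Given that a run is clean, the input to $\A$ has exactly the law $\P_{S,\mu'}$.

\paragraph{Losses in Steps 3 and 4:}
In a clean run, consider a candidate $A$ with $|A\setminus S|\le m$. Its decoys are all nulls, so it is discarded with conditional probability at most $(m\epsilon)^\ell=(4\ell)^{-\ell}$.

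Let $B'=|\{i\in S:X_i\le b\}|$. The candidate has at most $m+B'$ indices with $Y_i\le b$. Step~4 therefore deletes at most $s\zeta$ of its signals, where
\[
\zeta=\frac{B'}s\one\{B'>v-m\}.
\]
If $\Psi(\mu-b)\le2q$, then $\E B'\le2m$ and $v-m\ge4m+\ell$, so $\E\zeta\le e^{-\ell}$ by~\eqref{eq:bin}. Otherwise $b=t_G(q)$ by~\eqref{eq:par}, and $\E\zeta\le\Psi(\mu-b)=\V_G(q,\mu)$. In both cases,
\begin{equation}\label{eq:zeta}
\E\zeta\le\V_G(q,\mu)+e^{-\ell}.
\end{equation}

\paragraph{Part (b):}
Let $A_j$ be the candidate in run $j$, and put
\[
U_j=\FNP(A_j)+\one\{|A_j\setminus S|>m\}+\one\{|A_j\setminus S|\le m,\ A_j\text{ is discarded}\}.
\]
In a clean run, $\FNP(\I_j)\le U_j+\zeta$. The final size check at most doubles the FNP, so
\[
\tfrac12\FNP(\I)\le\one\{\text{no run is clean}\}+\zeta+\sum_{j=1}^\ell U_j\one\{\text{run $j$ is clean}\}.
\]
Given that run $j$ is clean, the mean of $U_j$ is at most
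\[
\FNR_{S,\mu'}(\A)+\P_{S,\mu'}(|\A\setminus S|>m)+(4\ell)^{-\ell}.
\]
Taking expectations and using~\eqref{eq:clean} and~\eqref{eq:zeta} proves part (b).

\paragraph{Part (c):}
Given that run $j$ is clean, its list has a member with $|A\triangle S|\le m$, and the first such member survives Step~3, except with probability $\eta+(4\ell)^{-\ell}$. In that case $|\I_j|\ge s-m-s\zeta$. On $\mathcal E$ the set $\I_j$ has at most $2v$ nulls, so
\[
\FNP(\I_j)\le\frac{m+2v}s+\zeta\le65\ell^2q+\zeta .
\]
Summing the failure probabilities as in part (b), now including $\P(\mathcal E^c)\le e^{-\ell}$, proves part (c). \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

We need two further lemmas, proved in Appendices~\ref{app:exp} and~\ref{app:list}.

\begin{lem}\label{lem:exp}
Assume~\eqref{eq:scaling}, and let $q=n^{-\kappa+o(1)}$ with $0<\kappa<\sigma$. If $\kappa<\kappa_G$, then $\V_G(q,x_r)=0$ for all large $n$. If $\kappa>\kappa_G$, then $\V_G(q,x_r)=n^{-\bar\nu_G(r,\kappa)+o(1)}$.
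\end{lem}

\begin{lem}\label{lem:list}
Suppose that a rule $\A$ satisfies $\P_{S,\mu_0}(|\A\triangle S|\le m)\ge1/2$ for all $S\in\cS$. Let $\mu'\ge\mu_0+2$ and $\ell=\lceil2\log^6n\rceil$. For large $n$, there is a list rule with at most $e^\ell$ candidates such that, for every $S\in\cS$, some candidate $A$ has $|A\triangle S|\le m$ with $\P_{S,\mu'}$-probability at least $1-Ce^{-c\log^2n}$. The constants $C,c>0$ depend only on $\phi$.
\end{lem}

\paragraph{Part (a):}
Write $\nu_\delta[F]$ for the inner limit in~\eqref{eq:nu}. Since $\cO$ is monotone in both arguments, $\nu_\delta[\cO]$ converges as $\delta\downarrow0$. Note also that $\kappa_G$ is continuous and nondecreasing in $r$. Take $\delta<\kappa/2$.

Apply Theorem~\ref{thm:lower}(b) with $q=n^{-\kappa+\delta}$, $K=n^\delta$, $\mu=x_{r+\delta}$ and fixed $k$. For large $n$ we have $\mu+2kc_\phi\le x_{r+2\delta}$, and $Kqs$ grows polynomially because $\kappa<\sigma$. Hence
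\[
\nu_{2\delta}[\cO]\ge\min\{\nu_\delta[\F_G],\,k\delta\}.
\]
Letting $k\to\infty$ gives $\nu_\delta[\F_G]\le\nu_{2\delta}[\cO]$.

If $\kappa>\kappa_G$ and $\delta$ is small, then Theorem~\ref{thm:lower}(a) and Lemma~\ref{lem:exp} also give $\nu_\delta[\F_G]\le\bar\nu_G(r+\delta,\kappa-\delta)$.

In the other direction, apply Theorem~\ref{thm:upper} with $\ell=\lceil\log^2n\rceil$, $q=n^{-\kappa+\delta/2}$, $\mu=x_{r+\delta}$, and a rule $\A$ that attains $\cO(q,\mu')$ to within $2^{-\ell}$. For large $n$, the procedure is valid at level $n^{-\kappa+\delta}$, and $\mu'\ge x_{r+\delta/2}$. For small $\delta$, Lemma~\ref{lem:exp} then gives
\[
\nu_\delta[\F_G]\ge\min\big\{\nu_{\delta/2}[\cO],\ \bar\nu_G(r+\delta,\kappa-\delta/2)\big\}.
\]
If $\kappa\le\kappa_G$, the last verification exponent is infinite. Otherwise $\bar\nu_G$ is continuous at $(r,\kappa)$. Letting $\delta\downarrow0$ proves part (a).

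\paragraph{Part (b):}
A valid rule has $\FDR_{S,\mu}\le q$, so $\Risk_G\ge\Ror$. The exponent is at most $\sigma$ by definition. Suppose that $\kappa_G<\sigma$, and take any $\kappa\in(\kappa_G,\sigma)$. For small $\delta$ and large $n$, Lemma~\ref{lem:exp} shows that $\V_G(7n^{-\kappa},x_{r+\delta})$ is nonzero, and hence larger than $7n^{-\kappa}$. By Theorem~\ref{thm:lower}(a), every level $q\le n^{-\kappa}$ then has $\F_G(q,x_{r+\delta})\ge n^{-\kappa}$. Thus $\Risk_G(x_{r+\delta})\ge n^{-\kappa}$. This proves the upper bound on the exponent.

Conversely, take $0<\kappa<\min\{\kappa_*[\Ror],\kappa_G\}$ and $\delta>0$, and put $q=n^{-\kappa}$. By monotonicity, $\Ror(x_{r+\delta/2})=o(q)$. So some rule has $\FDP+\FNP\le q/2$ with probability at least $1/2$ at this shift, for every $S\in\cS$. On that event,
\[
|\A\triangle S|\le2s(\FDP+\FNP)\le qs .
\]
Apply Lemma~\ref{lem:list} with $\mu_0=x_{r+\delta/2}$ and $\mu'=x_{r+\delta}-c_\phi/\ell$, and use the resulting list rule in the decoy procedure. By Lemma~\ref{lem:exp}, $\V_G(q,x_{r+\delta})=0$ for large $n$. Parts (a) and (c) of Theorem~\ref{thm:upper} now give $\Risk_G(x_{r+\delta})\le n^{-\kappa+o(1)}$, as required. \qed

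\subsection{Proof of Corollary~\ref{cor:groups}}

For $\gamma=2$ and $r<\sigma$, we have $\kappa_{\BH}=2\sqrt{r\sigma}-r$ and $\kappa_{\BC}=r$. By Theorem~\ref{thm:rates}(b), it remains to compute the oracle exponent. The normalized group sums are sufficient. They are independent normals with unit variance and means $0$ or $x_{Lr}$.

Suppose that $Lr>\beta$, and put $u=\beta+\kappa_L$, so that $D_2(Lr,u)=\kappa_L$. Let $\A$ reject the groups whose sums exceed $x_u$. Then $\E|\A\setminus S|/s$ and $\FNR(\A)$ are both $n^{-\kappa_L+o(1)}$. Since $\FDP\le2|\A\setminus S|/s+2\,\FNP$, we get $\Ror(x_r)\le n^{-\kappa_L+o(1)}$.

For the reverse bound when $\kappa_L<\sigma$, draw $S$ uniformly from $\cS$. The null and signal laws of a group sum contain the uniform law on $[x_u,x_u+1]$ as a mixture component, with weights $n^{-u+o(1)}$ and $n^{-\kappa_L+o(1)}$ respectively. Reveal which groups were drawn from this component, and reveal the labels of all other groups.

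Let $M_0$ and $M_1$ count the null and signal groups whose labels remain hidden. With probability tending to one, both are $sn^{-\kappa_L+o(1)}$, and in particular $LM_0\le s$. The hidden labels are conditionally exchangeable. Any rule therefore makes at least $L\min\{M_0,M_1\}$ errors in these groups, in conditional expectation. When $LM_0\le s$, the sum $\FDP+\FNP$ is at least the number of these errors divided by $2s$. Hence $\Ror(x_r)\ge n^{-\kappa_L+o(1)}$.

The case $Lr\le\beta$ follows by monotonicity in $r$. Finally, $\kappa_L$ is continuous in $r$, so the limit in~\eqref{eq:kap} equals $\kappa_L\wedge\sigma$. \qed

\section{Discussion}\label{sec:disc}

In the model studied here, optimal structured testing separates into two problems. One is to estimate the support, and the structure enters only there. The other is to verify the estimate, and the guarantee enters only there. Theorem~\ref{thm:rates}(b) therefore converts any minimax exponent for $\FDR+\FNR$ over a structure into the optimal exponent under either guarantee. It also identifies a ceiling: once the oracle exponent exceeds $\kappa_G$, further prior knowledge cannot improve the exponent, even if it specifies the support exactly.

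The decoy procedure is designed to establish rates. It is randomized and its logarithmic factors are large. The list rule used for Theorem~\ref{thm:rates}(b) makes quasi-polynomially many calls to the oracle. We have also left the search risk implicit in general, and have computed an oracle exponent only for groups.

\subsection*{Future work}

Our results stop at the level $q=1/s$, which allows about one false discovery. We do not know the right benchmark under the BH guarantee below that level. Our power analysis assumes a common shift, because Lemma~\ref{lem:degrade} compares experiments with two states, so unequal shifts need a further idea. Finally, the lower bounds use the freedom of the non-null distributions in both guarantees. Requiring validity only for pure location alternatives may lead to a different verification exponent.

\appendix

\section{Proof of Lemmas~\ref{lem:degrade} and~\ref{lem:chain}}\label{app:kernels}

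\paragraph{Lemma~\ref{lem:degrade}:}
We use Blackwell's theorem for dichotomies~\cite{Bla}. It states that a kernel mapping $(Q_0,Q_1)$ to $(P_0,P_1)$ exists if, at every level, the best power for testing $Q_0$ against $Q_1$ is at least the best power for testing $P_0$ against $P_1$.

By the monotone likelihood ratio, the best test of $\phi$ against $\phi_{\mu'}$ at level $\Psi(x)$ has power $\Psi(x-\mu')$. The test that rejects above $x+\mu_0$ has size at most $\Psi(x)$ under $Q_0$. Under $Q_1$, its power is at least $\Psi(x+\mu_0-\mu_1)\ge\Psi(x-\mu')$. \qed

\paragraph{Lemma~\ref{lem:chain}:}
Partition $\R$ into consecutive intervals $C_j$, $j\in\mathbb Z$, with $\phi$-masses $w_j=2^{-|j|}/3$. The function $\Lambda$ changes by at most $\log4$ across each interval. By~\eqref{eq:odds}, each has length at most $c_\phi$.

For $j\ne0$, let $j^-$ be the neighbor of $j$ closer to zero. Consider the chain on $\mathbb Z$ that moves from $j\ne0$ to $j^-$ with probability $1/3$, moves from any state to each neighbor farther from zero with probability $1/6$, and otherwise stays. It is reversible for $w$. It holds with probability at least $1/2$, so its operator is positive semidefinite. Its Dirichlet form is
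\[
\mathcal D(f)=\frac13\sum_{j\ne0}w_j(f_j-f_{j^-})^2 .
\]
If $f\in L^2(w)$ and $f_0=0$, then $\sum_{j\ne0}w_jf_{j^-}^2=\frac12\|f\|^2$. The triangle inequality gives $\|f\|\le(3\mathcal D(f))^{1/2}+2^{-1/2}\|f\|$, and so $\|f\|^2\le36\,\mathcal D(f)$. Subtracting $f_0$ from a general $f$ shows that $\mathrm{Var}(f)\le36\,\mathcal D(f)$. The spectral gap is therefore at least $1/36$.

Let $\mathsf P$ update the interval index by this chain and then draw a point from $\phi$ conditioned on the new interval. It moves points by at most $2c_\phi$. As an operator, it acts as the chain above on functions that are constant on each interval, and as zero on their orthogonal complement. The claims follow. \qed

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

By~\eqref{eq:scaling}, $\Psi(x_u)=n^{-u+o(1)}$ uniformly over bounded sets of $u\ge0$.

Consider first $G=\BH$. At $a=x_u$, the ratio in~\eqref{eq:omega} is $n^{-f(u)+o(1)}$, where
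\[
f(u)=\min\big\{(u^{1/\gamma}+r^{1/\gamma})^\gamma-u,\ \ \sigma-u\big\}.
\]
Values $u>2$ can be ignored, since the ratio then exceeds one. The first term in $f$ is nondecreasing and the second is decreasing. The maximum of $f$ is thus attained at $u=D_\gamma(\sigma,r)$, and $\pi_*=n^{-\kappa_{\BH}+o(1)}$.

If $\kappa<\kappa_{\BH}$, then eventually $\pi_*\le q$, so $t_{\BH}(q)=-\infty$. If $\kappa>\kappa_{\BH}$, then $\Psi(t_{\BH}(q))=q/\pi_*$, so $t_{\BH}(q)=x_{u+o(1)}$ with $u=\kappa-\kappa_{\BH}$.

For $G=\BC$, the total mass of $\omega_{\BC}$ is $2\Psi(x_r)=n^{-r+o(1)}$. If $\kappa<\kappa_{\BC}$, then eventually $t_{\BC}(q)=-\infty$. If $\kappa>\kappa_{\BC}$, then $\kappa>r$ and $\Psi(t_{\BC}(q)+x_r)=q$. So $t_{\BC}(q)=x_{u+o(1)}$ with $u=D_\gamma(\kappa,r)$.

In both cases with $\kappa>\kappa_G$, we obtain
\[
\Psi\big(x_r-t_G(q)\big)=n^{-D_\gamma(r,u)+o(1)}=n^{-\bar\nu_G(r,\kappa)+o(1)}.
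\]
Here $\kappa_G<\sigma$ forces $r<\sigma$, and hence $\bar\nu_G\le r\le\kappa_G<\kappa$. The indicator in~\eqref{eq:V} therefore equals one for large $n$. \qed

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}

Let $W\sim N(0,(\log n)^{-2}I_n)$, and let $\bar W$ be $W$ clipped coordinatewise to $[-1,1]$. By Lemma~\ref{lem:degrade}, a coordinatewise kernel maps the law of $X+\bar W$ under $\P_{S,\mu'}$ to $\P_{S,\mu_0}$, for every $S$. Let $\A'$ apply this kernel and then $\A$. Fix $S$, and put
\[
g(x)=\P\big(|\A'(x+W)\triangle S|\le m\big).
\]
Since $W=\bar W$ with probability $1-o(1)$, we have $\E_{S,\mu'}g(X)\ge2/5$ for large $n$. The set $\Gamma=\{g\ge1/5\}$ therefore has probability at least $1/4$.

A log-concave law on $\R$ satisfies a Poincar\'e inequality~\cite{Bob}, and products of its translates do so with the same constant. By~\cite{GM}, every $1$-Lipschitz function $f$ then satisfies
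\[
\P_{S,\mu'}(|f-\E f|\ge t)\le Ce^{-ct},
\]
with constants depending only on $\phi$. Take $f$ to be the Euclidean distance to $\Gamma$. Since $\P(f=0)\ge1/4$, its mean is bounded by a constant. After adjusting $C$, we conclude that $X$ is within distance $\log^2n$ of a point of $\Gamma$, except with probability $Ce^{-c\log^2n}$.

For any $x$ and $x'$, the Cauchy--Schwarz inequality applied to the Gaussian likelihood ratio gives
\[
g(x')^2\le g(x)\exp\big(\|x-x'\|^2\log^2n\big).
\]
Outside the exceptional event, we thus have $g(X)\ge\frac1{25}e^{-\log^6n}$.

Let the list consist of $\lfloor e^\ell\rfloor$ copies of $\A'(X+W)$, independent given $X$. This construction does not depend on $S$. Outside the exceptional event, all copies fail with probability at most $\exp(-e^{\log^6n}/50)$, which completes the proof. \qed

\end{document}
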